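# A Short Proof of Fisher Consistency and Inconsistency for Multicategory Support Vector Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

The hinge loss of the Support Vector Machine (SVM) has several multicategory versions, and only some of them target the Bayes rule. Liu (2007) described the population minimizers of four versions and showed how bounded constraints or truncation restore Fisher consistency. In this paper, we derive all seven of Liu's lemmas from one identity and one inequality. The identity handles the losses that are sums of hinges, including the three-class Weston–Watkins loss after a change of variables. The inequality handles the Crammer–Singer loss and all of its truncations at once. The proofs need no perturbation argument, no preliminary ordering of the minimizer, and no duality theorem.

## 1 Background on the Binary Hinge Loss

A binary SVM predicts a label $y\in\{\pm1\}$ by the sign of a score $f(\boldsymbol x)$. It fits the score using the hinge loss $[1-yf]_+$, where $[u]_+=\max\{u,0\}$. Fix $\boldsymbol x$ and let $p=P(Y=1\mid \boldsymbol X=\boldsymbol x)$. The conditional risk is
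$$p\,[1-f]_+ + (1-p)\,[1+f]_+ .$$
Lin (2002) showed that its minimizer has the sign of $p-1/2$ when $p\ne1/2$. This property is called Fisher consistency.

One explanation is that the two arguments $1-f$ and $1+f$ have a fixed total, and it is best to place the whole total on the smaller weight. This reasoning works for any number of hinges.

**Lemma 0.** *Let $b>0$, $w_1,\dots,w_n\ge0$ and $w_*=\min_j w_j$. A vector $\boldsymbol u$ with $\sum_j u_j=b$ minimizes $\sum_j w_j[u_j]_+$ among all such vectors if and only if*

*(i) $u_j\le0$ whenever $w_j>w_*$, and*

*(ii) $\boldsymbol u\ge\boldsymbol 0$ or $w_*=0$.*

*In particular, if $w_*>0$, the minimizers are the nonnegative $\boldsymbol u$ supported on the coordinates of smallest weight.*

**Proof:** Since $[u]_+=u+[-u]_+$,
$$\sum_j w_j[u_j]_+ \;=\; b\,w_*+\sum_j (w_j-w_*)[u_j]_+ + w_*\sum_j[-u_j]_+ . \tag{1}$$
The last two terms are nonnegative, and they vanish exactly under (i) and (ii), respectively. Both vanish when all of $b$ is placed on one coordinate of smallest weight. □

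Section 2 states the multicategory results. Section 3 treats the four standard losses, and Sections 4 and 5 treat bounded constraints and truncation. Section 6 compares the argument with earlier ones.

## 2 Multicategory Losses

Suppose there are $k\ge2$ classes. A score vector $\boldsymbol f=(f_1,\dots,f_k)$ always satisfies $\sum_j f_j=0$, and it predicts a class with the largest score. We fix $\boldsymbol x$, write $P_j=P(Y=j\mid\boldsymbol X=\boldsymbol x)$, and number the classes so that
$$P_1\ge P_2\ge\dots\ge P_k .$$
No order is imposed on $\boldsymbol f$. A *minimizer* for a loss $V$ is a score vector minimizing $R(\boldsymbol f)=\sum_y P_yV(\boldsymbol f,y)$.

The loss is *Fisher consistent* if, for every $\boldsymbol P$, minimizers exist and each satisfies $\operatorname{argmax}_j f_j\subseteq\operatorname{argmax}_jP_j$. When $P_1>P_2$, this says that the two argmaxes are equal.

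Let $g_y=f_y-\max_{j\ne y}f_j$ denote the margin of class $y$. Liu (2007) studies four losses:

(a). (Naive hinge loss) $[1-f_y]_+$;

(b). (Lee et al., 2004) $\sum_{j\ne y}[1+f_j]_+$;

(c). (Vapnik, 1998; Weston and Watkins, 1999) $\sum_{j\ne y}[1-(f_y-f_j)]_+$;

(d). (Crammer and Singer, 2001) $[1-g_y]_+$.

The same paper proposes two modifications:

(e). (Bounded constraints) $-f_y$, with $-1\le f_j\le k-1$ for all $j$;

(f). (Truncation at $s\le 0$) $T_s(g_y)$, where $T_s(t)=\min\{[1-t]_+,\,1-s\}$.

We allow $s=-\infty$, which makes Loss (d) a special case of Loss (f). Liu states the main result as seven lemmas, which we collect as follows.

**Theorem** (Liu, 2007)**.** *Losses (a), (c) and (d) are not Fisher consistent for $k\ge3$. Losses (b) and (e) are Fisher consistent. Loss (f) is Fisher consistent for $-1/(k-1)\le s\le0$, and for every $s\le 0$ when $k=2$. The minimizers are as described in Lemmas 1–7 below.*

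Our Lemmas 1–7 keep Liu's numbering. Cases with zero probabilities are discussed at the end of Section 3.

## 3 Fisher Consistency of the Four Hinge Losses

The conclusions of this section are known, and our contribution is their derivation. Besides Liu (2007), consistency of these losses was studied by Lee et al. (2004), Zhang (2004), Tewari and Bartlett (2007) and Doğan et al. (2016). Wang and Scott (2020) analyzed Loss (c) for every $k$.

Several ingredients also have precedents. Lemma 0 is an elementary instance of complementary slackness, and Liu already observed that Losses (a) and (b) lead to similar linear programs. The comparison of margins in Lemma 4 is Liu's inequality (14), and Ramaswamy et al. (2015) also analyze Loss (d) through the gap between the two largest scores. Comparing a risk with its values at finitely many score vectors is the viewpoint of Finocchiaro et al. (2022). No result from these papers is assumed below.

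**Inconsistency of Loss (a):**

**Lemma 1.** *The vector $(1,\dots,1,-(k-1))$ is always a minimizer. It is the only one if $P_{k-1}>P_k>0$.*

**Proof:** Apply Lemma 0 with $u_j=1-f_j$, $w_j=P_j$ and $b=k$. □

For $k\ge3$ this minimizer ties classes 1 and 2, so consistency fails at every $\boldsymbol P$ with $P_1>P_2$.

**Consistency of Loss (b):**

**Lemma 2.** *The vector $(k-1,-1,\dots,-1)$ is always a minimizer. It is the only one if $1>P_1>P_2$. For any $\boldsymbol P$, every minimizer has $f_j\le-1$ whenever $P_j<P_1$.*

**Proof:** Here $R(\boldsymbol f)=\sum_j(1-P_j)[1+f_j]_+$. Apply Lemma 0 with $u_j=1+f_j$, $w_j=1-P_j$ and $b=k$. □

The largest score is nonnegative, so it belongs to a most probable class. Hence Loss (b) is Fisher consistent.

**Inconsistency of Loss (c):**

**Lemma 3.** *Let $k=3$ and $1/2>P_1>P_2>P_3$. The minimizers are exactly the score vectors with*

- *$f_1=f_2=f_3+1$, if $P_2>1/3$;*
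- *$f_1-1=f_2=f_3$, if $P_2<1/3$;*
- *$f_1\ge f_2\ge f_3$ and $f_1-f_3=1$, if $P_2=1/3$.*

**Proof:** Put
$$u_1=1-(f_1-f_2),\qquad u_2=1-(f_2-f_3),\qquad u_3=(f_1-f_3)-1 .$$
This is a bijection from score vectors to vectors with $u_1+u_2+u_3=1$. Grouping the six hinges by pairs of classes gives
$$R=\big(P_1[u_1]_++P_2[2-u_1]_+\big)+\big(P_2[u_2]_++P_3[2-u_2]_+\big)+\big(P_1[-u_3]_++P_3[2+u_3]_+\big).$$
In the first two groups, use $[2-u]_+\ge2-[u]_+$. The third group is at least $P_3([-u_3]_++2+u_3)=P_3(2+[u_3]_+)$. Therefore
$$R\;\ge\;2P_2+4P_3+(P_1-P_2)[u_1]_++(P_2-P_3)[u_2]_++P_3[u_3]_+ . \tag{2}$$
Equality holds when $\boldsymbol u\ge\boldsymbol 0$, because then every $u_j$ lies in $[0,1]$.

The weights $\boldsymbol w=(P_1-P_2,\;P_2-P_3,\;P_3)$ satisfy
$$w_1,w_2>0,\qquad w_3-w_1=1-2P_1>0,\qquad w_2-w_1=3P_2-1 .$$
By Lemma 0, the right side of (2) is minimized exactly at $\boldsymbol u=(1,0,0)$ if $P_2>1/3$, at $\boldsymbol u=(0,1,0)$ if $P_2<1/3$, and on the segment joining them if $P_2=1/3$. Since (2) is an equality at these points, they are exactly the minimizers of $R$. In terms of $\boldsymbol f$, they are the three stated cases. □

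Under these hypotheses, consistency fails exactly when $P_2\ge1/3$. The failure extends to $k>3$ by adding classes of probability zero. Indeed, the loss depends only on differences of scores, and the added terms are nonnegative and vanish when the added scores are low enough.

**Inconsistency of Loss (d):**

We treat all truncation levels together, which will also settle Section 5. For $-\infty\le s\le0$, set
$$c=T_s(-1)=\min\{2,1-s\},\qquad \rho=c\,(1-P_1).$$
For Loss (d), $\rho=2(1-P_1)$, so the two cases below are $P_1>1/2$ and $P_1<1/2$.

**Lemma 4.** *For the loss $T_s(g_y)$, the minimum of $R$ is attained and equals $\min\{1,\rho\}$.*

*(1). If $\rho<1$, every minimizer has a single largest score $f_m$, with $P_m=P_1$ and $g_m\ge1$. For Loss (d) with $P_1<1$, moreover, $g_m=1$.*

*(2). If $\rho>1$, every minimizer gives the largest score to all classes of positive probability. In particular, if $P_k>0$, the only minimizer is $\boldsymbol 0$.*

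**Proof:** The vector $\boldsymbol 0$ has risk $1$. The vector whose first score exceeds each of the others by exactly $1$ has risk $\rho$.

Given any $\boldsymbol f$, let $f_m$ be a largest score and put $\tau=\min\{g_m,1\}\in[0,1]$. Then $T_s(g_m)=1-\tau$. For $j\ne m$ we have $g_j=f_j-f_m\le-g_m\le-\tau$. The function $T_s$ is nonincreasing, and it is concave on $[-1,0]$, so $T_s(g_j)\ge T_s(-\tau)\ge(1-\tau)+\tau c$. Averaging over the classes,
$$R(\boldsymbol f)\;\ge\;(1-\tau)+\tau c\,(1-P_m)\;\ge\;(1-\tau)\cdot1+\tau\cdot\rho . \tag{3}$$
Hence the minimum is $\min\{1,\rho\}$. Now let $\boldsymbol f$ be a minimizer.

If $\rho<1$, then (3) forces $\tau=1$ and $P_m=P_1$. For Loss (d), the bound $g_j\le -g_m$ also gives $2(1-P_1)=R(\boldsymbol f)\ge(1-P_1)(1+g_m)$. Thus $g_m=1$ when $P_1<1$.

If $\rho>1$, then (3) forces $\tau=0$, so every $g_j\le0$. Also $\rho>1$ requires $s<0$, so $T_s(t)>T_s(0)=1$ for $t<0$. Since $R(\boldsymbol f)=1$, we get $g_j=0$ whenever $P_j>0$. □

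For $k\ge3$, any $\boldsymbol P$ with $1/2>P_1>P_2$ and $P_k>0$ therefore shows that Loss (d) is inconsistent.

**Remark:** Liu's statements leave implicit the conditions $P_k>0$ in Lemmas 1 and 4(2), and $P_1<1$ in Lemmas 2 and 4(1). The conclusions to which we attach these conditions are false without them:

- At $\boldsymbol P=(0.6,0.4,0)$, the vector $(2,1,-3)$ has zero risk under Loss (a).
- At $\boldsymbol P=(1,0,0)$, the vector $(4,-2,-2)$ has zero risk under Losses (b) and (d).
- At $\boldsymbol P=(0.4,0.3,0.3,0)$, the vector $(1,1,1,-3)$ has the minimum risk $1$ under Loss (d).

## 4 Consistency under Bounded Constraints

Suppose $-1\le f_j\le k-1$ for all $j$. Then Loss (b) and rescaled versions of Losses (a) and (c) are linear, and they coincide:
$$[k-1-f_y]_+=\sum_{j\ne y}[1+f_j]_+=\frac1k\sum_{j\ne y}[k-(f_y-f_j)]_+=k-1-f_y .$$
Up to a constant, this is Loss (e), as Liu observed. The constraints apply separately at each $\boldsymbol x$, so minimizing $E[-f_Y(\boldsymbol X)]$ amounts to minimizing $R$ at almost every $\boldsymbol x$.

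**Consistency of Loss (e):**

**Lemma 5.** *The vector $(k-1,-1,\dots,-1)$ is always a minimizer, and every minimizer has $f_j=-1$ whenever $P_j<P_1$. In particular, the minimizer is unique if $P_1>P_2$.*

**Proof:** On the constraint set, Losses (b) and (e) differ by a constant. That set contains $(k-1,-1,\dots,-1)$, which is a minimizer for Loss (b). So the minimizers for Loss (e) are the minimizers for Loss (b) that satisfy the constraints. Apply Lemma 2. □

As for Loss (b), Fisher consistency follows because the largest score is nonnegative.

## 5 Consistency under Truncation

Truncation can lower $\rho$, the risk of committing to the most probable class. It leaves the risk of $\boldsymbol 0$ equal to $1$. By Lemma 4, it only remains to check that $\rho<1$. We begin with two classes.

**Lemma 6.** *Let $s\le0$ and $p\ne1/2$. Then $p\,T_s(f)+(1-p)\,T_s(-f)$ attains its minimum over $f\in\mathbb R$, and every minimizer has the sign of $p-1/2$.*

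**Proof:** The score vector $(f/2,-f/2)$ has margins $f$ and $-f$. Since $\rho\le2\min\{p,1-p\}<1$, Lemma 4(1) applies. □

**Consistency of Loss (f):**

**Lemma 7.** *If $-1/(k-1)\le s\le0$, then Loss (f) is Fisher consistent.*

**Proof:** Minimizers exist by Lemma 4. If $P_1=1/k$, every class is most probable and there is nothing more to show. Otherwise $1-P_1<(k-1)/k$, while $c\le1-s\le k/(k-1)$. Hence $\rho<1$, and Lemma 4(1) applies. □

This completes the proof of the Theorem.

**Remark:** Lemma 4 also recovers the known sharpness of this range for $k\ge3$ (Wu and Liu, 2007). If $s<-1/(k-1)$, then $c>k/(k-1)$. Every $\boldsymbol P$ close enough to uniform then has $\rho>1$ and $P_k>0$, so its only minimizer is $\boldsymbol 0$.

**Remark:** Liu also quotes, without proof, the consistency of a truncated Loss (b). This loss is $\sum_{j\ne y}z_j$, where $z_j=\min\{[1+f_j]_+,1+s\}$ and $s\ge0$. Its risk is
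$$R=(1-P_1)\sum_jz_j+\sum_j(P_1-P_j)z_j .$$
Either some $z_j$ equals $1+s$, or $z_j\ge1+f_j$ for all $j$. Hence $\sum_jz_j\ge\min\{k,1+s\}$, and $(k-1,-1,\dots,-1)$ minimizes both sums at once. Every minimizer thus has $f_j\le-1$ whenever $P_j<P_1$, which gives consistency.

## 6 Discussion

The proof rests on identity (1) and inequality (3). The table shows what they replace.

| Result | Argument in Liu (2007) | Argument here |
|---|---|---|
| Lemmas 1, 2, 5 | Two perturbation arguments and three linear programs | Two substitutions in (1) and a restriction |
| Lemma 3 | Order the minimizer, bound two gaps and their sum by perturbation, then solve a linear program | The bound (2), followed by (1) |
| Lemmas 4, 6, 7 | Three separate proofs, each using structural properties of a minimizer | Inequality (3), then compare $\rho$ with $1$ |

Each of our lower bounds holds for all score vectors and is attained explicitly. Existence of minimizers therefore needs no separate argument, even for the nonconvex losses.

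Later treatments reach further than the Theorem, but they need more preparation to recover its parts. Tewari and Bartlett (2007) use the convex geometry of the set of loss vectors. Wang and Scott (2020) use a totally unimodular linear program and ordered partitions. Ávila Pires and Szepesvári (2016) reduce to binary calibration functions, by a method that covers Loss (b) but not Loss (c).

For Loss (d) alone, our argument is close to those of Liu (2007) and Ramaswamy et al. (2015). The saving there comes from the concavity step in (3), which covers every truncation with no extra work. The step that we have not seen elsewhere is the reduction (2). It turns the three-class Weston–Watkins problem into the same problem as Losses (a) and (b). It also explains the thresholds $P_2=1/3$ and $P_1=1/2$ as the points where the weight $P_1-P_2$ ties with $P_2-P_3$ and with $P_3$. Like Liu's Lemma 3, this reduction is specific to three classes.
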